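\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hm}{\mathcal{H}^m(\R^d)}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{\emph{#1}}}

\begin{document}

\title{A Short Proof of the Convergence Rate for Robust Functional Regression with Discretely Sampled Predictors}
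\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thin-plate spline M-estimators fit the functional linear model when the errors are heavy-tailed and the predictors are recorded only on a grid. Kalogridis and Nagy (2023) derived their rate of convergence, for random smoothing parameters, by means of metric entropy, chaining and repeated peeling. This paper gives a short, self-contained proof of their theorem. We bound the expectation of a single supremum, which does not involve the smoothing parameter, and conclude by convexity. The bound needs Taylor's formula, a comparison with random signs and one orthogonal projection. The argument also lowers the logarithmic factor in the rate from $\log^2(n)$ to $\log(n)$, weakens the condition $2m>d+1$ to $2m>d$, and requires no regularity of the domain or the grid. Small changes accommodate an estimated intercept or an estimated scale.
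\end{abstract}

\section{Introduction}

The functional linear model relates a scalar response $Y$ to a random field $\{X(\bt), \bt \in \I\}$ on a bounded set $\I \subset \R^d$ through
\begin{align}
\label{eq:FLM}
Y = \alpha_0 + \int_{\I} X(\bt)\beta_0(\bt) \dd \bt + \epsilon,
\end{align}
with an error $\epsilon$ independent of $X$. Two features of real data complicate the estimation of $\beta_0$: the field is recorded at finitely many points, and the error may have no moments. For discretely recorded curves, \citet{Crambes} studied least-squares smoothing splines and \citet{Kato} studied quantile regression on principal components. \citet{KN} treated convex Lipschitz losses in any dimension, with a thin-plate penalty of order $m$. Their main result, Theorem~1 of that paper, bounds the discretized prediction error by $\log^2(n)\{n^{-m/(2m+d)} + \Delta^{\kappa}\}$ in probability. Here $\Delta$ is the mesh of the grid and $\kappa$ is the mean-square H\"older exponent of $X$. The smoothing parameter may depend on the data.

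Their proof is the only one we know of. It combines a sampling inequality of \citet{Utreras}, the entropy of Sobolev balls and a chaining inequality of \citet{vdG00}. Two rounds of peeling give a modulus of continuity for the empirical process, and the resulting inequality in two unknowns is then solved in four cases.

Related problems have been treated with lighter tools. Rademacher complexities appear in functional quantile regression \citep{Zhou}, and \citet{Kal26} analyses kernel M-estimators by linearization, symmetrization and contraction. Closest to the present paper is \citet{Chinot}, who builds on \citet{CLL}. He replaces peeling by convexity, a device also found in \citet{vdG02}. He observes that a bound on the penalty secures the curvature of the risk, and his results hold simultaneously for all smoothing parameters above a threshold. His argument localizes in both the error and the penalty, with a case for each part of the boundary, and it uses a concentration inequality at a radius defined by a fixed-point condition. To apply it to \eqref{eq:FLM}, one would still have to compute that radius, control the discretization bias and pass from the population norm to the empirical one.

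Our proof localizes in the penalty alone, on a ball of bounded radius. On that ball we keep the curvature of the risk inside the supremum, as in the offset Rademacher complexities of \citet{RS} and \citet{LRS}. The expectation of this supremum reduces to two second moments, after which the theorem follows from Markov's inequality and a few lines of convexity. No entropy or eigenvalue estimate, chaining, peeling, concentration inequality or case distinction is needed, and no result of \citet{KN} is used. The individual tools are classical. We credit them where they occur and prove them in full, so that the length of the proof can be judged directly.

Section~\ref{sec:2} defines the estimators, Section~\ref{sec:3} states the results and Section~\ref{sec:4} comments on the assumptions. The whole proof of the main theorem is in Appendices~\ref{app:aux} and~\ref{app:main}. The remainder of the appendix concerns two extensions.

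\section{Thin-Plate Spline M-Estimators}
\label{sec:2}

Let $(X_1,Y_1), \ldots, (X_n,Y_n)$ be independent observations from \eqref{eq:FLM}, with errors $\epsilon_1, \ldots, \epsilon_n$. The fields are recorded at points $\bt_j \in A_j$, $j = 1, \ldots, p$, where the sets $A_j$ partition $\I$ and have Lebesgue measure $\mu(A_j)>0$. The points and the partition are non-random and may change with $n$. We write $\langle \cdot, \cdot \rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal{L}^2(\I)$, and put
\begin{align*}
\langle f, h \rangle_p = \sum_{j=1}^p f(\bt_j)h(\bt_j)\mu(A_j), \qquad \|f\|_p^2 = \langle f, f\rangle_p, \qquad \|f\|_{n,p}^2 = \frac{1}{n}\sum_{i=1}^n \langle X_i, f\rangle_p^2.
\end{align*}
For cells of equal volume, $\|\cdot\|_{n,p}$ is a fixed multiple of the semi-norm so denoted by \citet{KN}.

Let $2m>d$, and let $\Hm$ be the space of functions whose weak derivatives of order $m$ are square integrable on $\R^d$. As usual, its elements are taken to be continuous, and their derivatives of lower order are locally square integrable \citep{DL}. In multi-index notation, the penalty is the square of the semi-norm $J_m$ given by
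\begin{align*}
J_m^2(f) = \|f\|_p^2 + I_m^2(f), \qquad I_m^2(f) = \sum_{|\nu|=m} \frac{m!}{\nu!}\int_{\R^d} |\partial^\nu f(\bt)|^2 \dd \bt.
\end{align*}
We assume throughout that $\beta_0 \in \Hm$. Since $\beta_0$ is bounded on $\I$, the number $J_m(\beta_0)$ is bounded uniformly over all grids.

Following the asymptotic analysis of \citet{KN}, we set the intercept to zero; an estimated intercept is treated in Proposition~\ref{prop:1}. For $\lambda>0$, the estimator $\widehat\beta_n$ is any minimizer over $\Hm$ of
\begin{align}
\label{eq:Est}
L_n(\beta) = \frac{1}{n}\sum_{i=1}^n \rho\left(Y_i - \langle X_i, \beta\rangle_p\right) + \lambda J_m^2(\beta).
\end{align}
The only property of $\widehat\beta_n$ needed for Theorem~\ref{thm:1} is $L_n(\widehat\beta_n) \leq L_n(\beta_0)$.

\section{Asymptotic Properties}
\label{sec:3}

\subsection{Rates without Scale Estimation}

We impose the following conditions, for some constants $K, \tau>0$ and $\kappa, \eta \in (0,1]$.

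\begin{enumerate}[label=(C\arabic*), ref=(C\arabic*)]
\item \label{C1} $\E\{\exp(\tau\|X\|_\infty^2)\}<\infty$, and $\E\{|X(\bt)-X(\bt')|^2\} \leq K\|\bt-\bt'\|_{\R^d}^{2\kappa}$ for all $\bt, \bt' \in \I$.
\item \label{C2} The loss $\rho$ is convex and $K$-Lipschitz.
\item \label{C3} The function $g(t) = \E\{\rho(\epsilon+t)-\rho(\epsilon)\}$ is twice differentiable with $|g''| \leq K$, and $g(t) \geq \eta t^2$ for $|t| \leq \eta$.
\end{enumerate}
These follow at once from assumptions (A3)--(A6) of \citet{KN}. Their cone condition (A1), their quasi-uniformity condition (A2) and their restriction to cells of equal volume are not required. Put
\begin{align*}
\Delta = \max_{1\leq j \leq p}\diam(A_j), \qquad r_n = n^{-\frac{m}{2m+d}} + \Delta^\kappa.
\end{align*}

\begin{theorem}
\label{thm:1}
Let \ref{C1}--\ref{C3} hold and $2m>d$. Let $\lambda>0$ be random, with $\lambda^{-1} r_n^2\log^{1/2}(n) = \oP(1)$. Then
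\begin{align}
\label{eq:rate}
\|\widehat\beta_n-\beta_0\|_{n,p} = \OP\left(\lambda^{1/2}\log^{1/4}(n)\right) \quad \text{and} \quad J_m(\widehat\beta_n) = \OP(1).
\end{align}
In particular, if
\begin{align*}
(i) \ \ \lambda = \OP\left(r_n^2\log^{3/2}(n)\right) \qquad \text{and} \qquad (ii) \ \ \lambda^{-1}r_n^2\log^{3/2}(n) = \OP(1),
\end{align*}
then $\|\widehat\beta_n-\beta_0\|_{n,p} = \OP(r_n\log(n))$ and $J_m(\widehat\beta_n) = \OP(1)$.
\end{theorem}

Theorem~1 of \citet{KN} assumes (A1)--(A6), $2m>d+1$, $(i)$ and $(ii)$, and concludes that $\|\widehat\beta_n-\beta_0\|_{n,p} = \OP(r_n\log^2(n))$ and $J_m(\widehat\beta_n) = \OP(1)$. It is therefore contained in Theorem~\ref{thm:1}.

The dependence of $\lambda$ on the data costs nothing in the proof. With $B_n = 1+\max_{i\leq n}\|X_i\|_p$, we construct a random variable $Z_n \geq 0$ such that $\E\{Z_n/B_n\} = O(r_n^2)$ and, for a constant $c>0$,
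\begin{align*}
\frac{c}{B_n}\|\widehat\beta_n-\beta_0\|_{n,p}^2 + \lambda J_m^2(\widehat\beta_n) \leq \lambda J_m^2(\beta_0) + Z_n \qquad \text{for all } \lambda>Z_n.
\end{align*}
This inequality holds for each realization of the sample, and $Z_n$ does not depend on $\lambda$.

The condition $2m>d+1$ serves in the original proof to make $\beta_0$ Lipschitz continuous. That embedding fails when $2m = d+2$: for $d=m=2$, consider a function equal to $t_1\log\log(1/\|\bt\|_{\R^2})$ near the origin. We use instead a mean-square bound on the oscillation of $\beta_0$, which holds whenever $2m>d$ and so covers this case too.

For centered predictors the intercept may be estimated as well.

\begin{prop}
\label{prop:1}
Let the conditions of Theorem~\ref{thm:1} hold, let $\alpha_0 \in \R$ be arbitrary and let $\E\{X(\bt)\}=0$ on $\I$. If $(\widehat\alpha_n, \widehat\beta_n)$ minimizes $n^{-1}\sum_{i=1}^n \rho(Y_i-\alpha-\langle X_i,\beta\rangle_p) + \lambda J_m^2(\beta)$, then \eqref{eq:rate} holds.
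\end{prop}

\noindent
The centering cannot simply be dropped. If $X \equiv 1$, the intercept absorbs the signal and $\widehat\beta_n$ vanishes on the grid, whatever $\beta_0$ is.

\subsection{Rates with Scale Estimation}

Now replace $\rho$ in \eqref{eq:Est} by $\rho(\cdot/\widehat\sigma_n)$, where $\widehat\sigma_n$ is computed from the same data. For a compact interval $\Sigma \subset (0,\infty)$ we assume the following.

\begin{enumerate}[label=(D\arabic*), ref=(D\arabic*)]
\item \label{D1} The loss $\rho$ is convex with bounded derivative $\psi$, and $\sup_x|\psi(x/\sigma)-\psi(x/\sigma')| \leq K|\sigma-\sigma'|$ for $\sigma, \sigma' \in \Sigma$.
\item \label{D2} $\mathbb{P}(\widehat\sigma_n \in \Sigma) \to 1$.
\item \label{D3} Condition \ref{C3} holds for each loss $\rho(\cdot/\sigma)$, $\sigma \in \Sigma$, with the same $K$ and $\eta$.
\end{enumerate}
Conditions \ref{D1} and \ref{D2} follow from (B4) and (B5) of \citet{KN}. Their (B6) asks for positive curvature at each $\sigma$ near the limit of $\widehat\sigma_n$, while their proof uses a lower bound that is uniform in $\sigma$. In \ref{D3} we take this uniformity as a hypothesis.

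\begin{theorem}
\label{thm:2}
Theorem~\ref{thm:1} holds for the estimator with auxiliary scale $\widehat\sigma_n$ when \ref{C2} and \ref{C3} are replaced by \ref{D1}--\ref{D3}.
\end{theorem}

\noindent
Thus the scale estimate brings no further logarithm, however slowly it converges. For $\lambda$ of order $r_n^2\log^{5/2}(n)$, as in Theorem~2 of \citet{KN}, the rate is $r_n\log^{3/2}(n)$ in place of $r_n\log^3(n)$.

\section{Concluding Remarks}
\label{sec:4}

Apart from ensuring that $\E\{\|X\|_\infty^2\}<\infty$, the exponential moment in \ref{C1} is used only to obtain $B_n = \OP(\log^{1/2}(n))$. If merely $\E\{\|X\|_\infty^q\}<\infty$ for some $q \geq 2$, then $B_n = \OP(n^{1/q})$, and the first assertion of Theorem~\ref{thm:1} holds with $n^{2/q}$ in place of $\log(n)$. For bounded $X$ it holds without logarithms. We do not claim that these rates are optimal, as the proof makes no use of the spectral decay of the covariance of $X$. Nor does the proof show that a particular selection rule, such as robust cross-validation, yields a $\lambda$ of the required order.

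\appendix
\section{Appendix: Proofs of the Theoretical Results}

The letter $C$ denotes a finite constant that may change from line to line. It may depend on $m$, $d$, $\I$, $\beta_0$ and the quantities in the assumptions, but not on $n$, $\lambda$ or the grid. We use the notation
\begin{gather*}
R = 2J_m(\beta_0)+1, \qquad \F = \{f \in \Hm: J_m(f) \leq R\}, \qquad B_n = 1+\max_{1\leq i \leq n}\|X_i\|_p, \\
u_i(f) = \langle X_i, f\rangle_p, \qquad u(f) = (u_1(f), \ldots, u_n(f))^\top.
\end{gather*}
Then $1 \leq R \leq C$, and $|u_i(f)| \leq RB_n$ on $\F$ by the Cauchy--Schwarz inequality. With $|\cdot|$ the Euclidean norm, $|u(f)|^2 = n\|f\|_{n,p}^2$. The vector $s = (s_1, \ldots, s_n)^\top$ consists of independent uniform signs, independent of the data, and $\E_X$ denotes conditional expectation given $X_1, \ldots, X_n$. Every function that we maximize over $\F$ is a continuous function of $(f(\bt_j))_{j\leq p} \in \R^p$. Its supremum is therefore unchanged on passing to a fixed countable subset of $\F$, and is measurable.

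\subsection{Auxiliary Results}
\label{app:aux}

The first lemma is the classical estimate for averaged Taylor polynomials \citep[Chapter~4]{BS}.

\begin{lemma}
\label{lem:taylor}
Let $2m>d$, $f \in \Hm$, and let $Q$ be a cube of side $\ell$. There is a polynomial $P$ of degree less than $m$ such that
\begin{align}
\label{eq:approx}
\sup_Q|f-P| \leq C\ell^{m-d/2}I_m(f).
\end{align}
Moreover,
\begin{align}
\label{eq:osc}
\sup_{\bx,\bx' \in Q}|f(\bx)-f(\bx')| \leq C\sum_{1\leq|\nu|\leq m}\ell^{|\nu|-d/2}\|\partial^\nu f\|_{\mathcal{L}^2(Q)}.
\end{align}
\end{lemma}

\begin{proof}
By mollification we may take $f$ smooth. For $\bx, \by \in Q$,
\begin{align*}
f(\bx) = \sum_{|\nu|<m}\frac{(\bx-\by)^\nu}{\nu!}\partial^\nu f(\by) + m\sum_{|\nu|=m}\frac{(\bx-\by)^\nu}{\nu!}\int_0^1 w^{m-1}\partial^\nu f(\bx+w(\by-\bx)) \dd w.
\end{align*}
Average over $\by \in Q$, and let $P(\bx)$ be the average of the first sum. The point $\bx+w(\by-\bx)$ is uniformly distributed on a cube of side $w\ell$ inside $Q$. By the Cauchy--Schwarz inequality, the mean of $|\partial^\nu f|$ over such a cube is at most $(w\ell)^{-d/2}\|\partial^\nu f\|_{\mathcal{L}^2(Q)}$. As $\int_0^1 w^{m-1-d/2}\dd w<\infty$, the averaged term with index $\nu$, in either sum, is at most $C\ell^{|\nu|-d/2}\|\partial^\nu f\|_{\mathcal{L}^2(Q)}$ in absolute value. The terms with $|\nu|=m$ give \eqref{eq:approx}. The term with $\nu=0$ does not depend on $\bx$, which gives \eqref{eq:osc}.
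\end{proof}

The second lemma performs symmetrization and contraction \citep{LT} in one step. Its proof adapts the term-by-term replacement argument of \citet{MZ} and \citet{Maurer}.

\begin{lemma}
\label{lem:compare}
Let $T$ be a countable set and $h: T \to \R$. Let $\xi_1, \ldots, \xi_n, \zeta_1, \ldots, \zeta_n$ be independent random functions on $T$ with integrable values. Suppose that each $\xi_i$ has mean zero, that $\zeta_i$ and $-\zeta_i$ have the same law, and that
\begin{align*}
2|\xi_i(\theta)-\xi_i(\theta')| \leq \E|\zeta_i(\theta)-\zeta_i(\theta')|, \qquad \theta, \theta' \in T.
\end{align*}
Then $\E\sup_T(h+\sum_i\xi_i) \leq \E\sup_T(h+\sum_i\zeta_i)$.
\end{lemma}

\begin{proof}
By monotone convergence we may take $T$ finite. We may also take $n=1$, since the $\xi_i$ can be replaced one at a time, conditioning on the other summands and absorbing them into $h$. Let $\vartheta$ be the first maximizer of $h+\xi$, and let $\vartheta'$ be a copy of $\vartheta$ independent of $(\xi,\zeta)$. Then $\E\,\xi(\vartheta')=0$ and $\E\, h(\vartheta') = \E\, h(\vartheta)$, while $\zeta$ is independent of $(\vartheta,\vartheta')$. Hence
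\begin{align*}
2\,\E\max(h+\xi) &= \E\{h(\vartheta)+h(\vartheta')+2\xi(\vartheta)-2\xi(\vartheta')\} \\
&\leq \E\{h(\vartheta)+h(\vartheta')+|\zeta(\vartheta)-\zeta(\vartheta')|\} \\
&\leq \E\max(h+\zeta)+\E\max(h-\zeta) = 2\,\E\max(h+\zeta). \qedhere
\end{align*}
\end{proof}

The third lemma produces the non-parametric rate. It splits $\F$ into a finite-dimensional part and a small remainder, as \citet{Mendelson} does for kernel classes. Piecewise polynomials, as in \citet{Birman}, take the place of eigenfunctions.

\begin{lemma}
\label{lem:offset}
Let $a, b>0$, possibly depending on $X_1, \ldots, X_n$. Then
\begin{align*}
\E_X\sup_{f\in\F}\left\{\frac{b}{n}\sum_{i=1}^n s_iu_i(f) - a\|f\|_{n,p}^2\right\} \leq C\left(\frac{b^2}{a}+bB_n\right)n^{-\frac{2m}{2m+d}}.
\end{align*}
\end{lemma}

\begin{proof}
Put $\ell = n^{-1/(2m+d)}$ and cover $\I$ by at most $C\ell^{-d}$ disjoint half-open cubes of side $\ell$. Let $V$ be the space of functions on their union that are polynomials of degree less than $m$ on each cube. Let $\Pi$ be the orthogonal projection of $\R^n$ onto $u(V)$, and put $v = s-\Pi s$.

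By \eqref{eq:approx}, each $f \in \F$ can be written on $\I$ as $q+e$, with $q \in V$ and $\|e\|_p \leq C\ell^{m-d/2}$. Since $v$ is orthogonal to $u(q)$,
\begin{align*}
s^\top u(f) = (\Pi s)^\top u(f) + v^\top u(e) \leq |\Pi s|\,|u(f)| + C\ell^{m-d/2}\Big\|\sum_{i=1}^n v_iX_i\Big\|_p.
\end{align*}
Because $bxy-ay^2 \leq b^2x^2/(4a)$, the supremum in the lemma is at most
\begin{align*}
\frac{b^2}{4an}|\Pi s|^2 + \frac{Cb\,\ell^{m-d/2}}{n}\Big\|\sum_{i=1}^n v_iX_i\Big\|_p.
\end{align*}
Now $\E_X|\Pi s|^2 = \rank(\Pi) \leq C\ell^{-d}$. Also, $\E_X(v^\top x)^2 = |x-\Pi x|^2 \leq |x|^2$ for $x \in \R^n$. Taking $x = (X_i(\bt_j))_{i\leq n}$ and summing over $j$ with weights $\mu(A_j)$ gives $\E_X\|\sum_i v_iX_i\|_p^2 \leq nB_n^2$. The lemma follows, since $\ell^{-d}n^{-1} = \ell^{m-d/2}n^{-1/2} = n^{-2m/(2m+d)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:1}}
\label{app:main}

Let $\delta_i = \langle X_i,\beta_0\rangle - \langle X_i,\beta_0\rangle_p$ be the discretization errors. Moving from $\beta_0$ to $\beta_0+f$ changes the average loss by
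\begin{align*}
D_n(f) = \frac{1}{n}\sum_{i=1}^n\left\{\rho(\epsilon_i+\delta_i-u_i(f))-\rho(\epsilon_i+\delta_i)\right\}.
\end{align*}
Define
\begin{align}
\label{eq:Z}
a_n = \frac{\eta^2}{3RB_n}, \qquad Z_n = \sup_{f\in\F}\left\{a_n\|f\|_{n,p}^2-D_n(f)\right\} \geq 0.
\end{align}
The first two steps bound $Z_n$, and the third deduces the theorem.

\mypar{Step 1: Discretization.} We show that $\E\{\delta_i^2\} \leq C\Delta^{2\kappa}$. Write $\bar f$ for the step function equal to $f(\bt_j)$ on $A_j$, so that
\begin{align}
\label{eq:delta}
\delta_i = \langle X_i, \beta_0-\bar\beta_0\rangle + \langle X_i-\bar X_i, \bar\beta_0\rangle.
\end{align}
For $\bt \in A_j$, the closed cube $Q_{\bt}$ with center $\bt$ and side $2\Delta$ contains $\bt_j$. As $\Delta \leq \diam(\I)$, all these cubes lie in one fixed cube $Q_0$. By \eqref{eq:osc} and Fubini's theorem,
\begin{align*}
\|\beta_0-\bar\beta_0\|^2 &\leq C\sum_{1\leq|\nu|\leq m}\Delta^{2|\nu|-d}\int_{\I}\|\partial^\nu\beta_0\|_{\mathcal{L}^2(Q_{\bt})}^2\dd\bt \\
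&\leq C\sum_{1\leq|\nu|\leq m}\Delta^{2|\nu|}\|\partial^\nu\beta_0\|_{\mathcal{L}^2(Q_0)}^2 \leq C\Delta^{2\kappa}.
\end{align*}
Furthermore $\|\bar\beta_0\| \leq C$, and \ref{C1} gives $\E\|X_i\|^2 \leq C$ and $\E\|X_i-\bar X_i\|^2 \leq C\Delta^{2\kappa}$. The claim follows from \eqref{eq:delta} and the Cauchy--Schwarz inequality.

\mypar{Step 2: The size of $Z_n$.} The function $g$ is convex with $g(0)=0$, and $\eta \leq 1 \leq RB_n$. Hence \ref{C3} yields
\begin{align*}
g(t) \geq \frac{RB_n}{\eta}\,g\left(\frac{\eta t}{RB_n}\right) \geq 3a_nt^2, \qquad |t| \leq RB_n.
\end{align*}
Since $g'$ is $K$-Lipschitz, it follows that for $|u| \leq RB_n$ and $\delta \in \R$,
\begin{align}
\label{eq:curv}
g(\delta-u)-g(\delta) \geq g(-u)-K|\delta u| \geq 2a_nu^2-\frac{K^2\delta^2}{4a_n}.
\end{align}
Given $X_1, \ldots, X_n$, the random functions
\begin{align*}
\xi_i(f) = \left\{g(\delta_i-u_i(f))-g(\delta_i)\right\} - \left\{\rho(\epsilon_i+\delta_i-u_i(f))-\rho(\epsilon_i+\delta_i)\right\}
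\end{align*}
are independent with mean zero. By \eqref{eq:Z} and \eqref{eq:curv},
\begin{align}
\label{eq:Zbound}
Z_n \leq \frac{K^2}{4a_nn}\sum_{i=1}^n\delta_i^2 + \sup_{f\in\F}\left\{\frac{1}{n}\sum_{i=1}^n\xi_i(f)-a_n\|f\|_{n,p}^2\right\}.
\end{align}
Both $\rho$ and $g$ are $K$-Lipschitz, so $|\xi_i(f)-\xi_i(f')| \leq 2K|u_i(f)-u_i(f')|$. Lemma~\ref{lem:compare}, applied conditionally, lets us replace $\xi_i(f)$ by $\zeta_i(f) = 4Ks_iu_i(f)$ in the expectation of the last supremum. Lemma~\ref{lem:offset} and $a_n^{-1} \leq CB_n$ then give
\begin{align*}
\E_X\{Z_n\} \leq CB_n\left(\frac{1}{n}\sum_{i=1}^n\delta_i^2+n^{-\frac{2m}{2m+d}}\right).
\end{align*}
By Step~1, $\E\{Z_n/B_n\} \leq Cr_n^2$. By \ref{C1}, $\E\max_{i \leq n}\exp(\tau\|X_i\|_\infty^2) \leq Cn$. Markov's inequality now shows that
\begin{align}
\label{eq:orders}
B_n = \OP\left(\log^{1/2}(n)\right), \qquad Z_n = \OP\left(r_n^2\log^{1/2}(n)\right), \qquad Z_n/\lambda = \oP(1).
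\end{align}

\mypar{Step 3: Convexity.} Fix an outcome with $\lambda>Z_n$. The set $\mathcal{S} = \{f: L_n(\beta_0+f) \leq L_n(\beta_0)\}$ is convex and contains $0$ and $\widehat\beta_n-\beta_0$. For $f \in \mathcal{S}\cap\F$, the definition of $Z_n$ gives
\begin{align}
\label{eq:basic}
a_n\|f\|_{n,p}^2+\lambda J_m^2(\beta_0+f) \leq \lambda J_m^2(\beta_0)+Z_n < \lambda\{J_m(\beta_0)+1\}^2.
\end{align}
In particular $J_m(f) \leq J_m(\beta_0+f)+J_m(\beta_0)<R$, so $\mathcal{S}$ has no element with $J_m(f)=R$. It has none with $J_m(f)>R$ either, for it would then contain $Rf/J_m(f)$. Hence $\mathcal{S} \subset \F$, and \eqref{eq:basic} applies to $f = \widehat\beta_n-\beta_0$. This gives
\begin{align*}
\|\widehat\beta_n-\beta_0\|_{n,p}^2 \leq CB_n\lambda, \qquad J_m(\widehat\beta_n) \leq J_m(\beta_0)+1.
\end{align*}
By \eqref{eq:orders}, $\mathbb{P}(\lambda>Z_n) \to 1$ and \eqref{eq:rate} follows. Finally, $(ii)$ implies the hypothesis on $\lambda$, and $(i)$ gives $\lambda^{1/2}\log^{1/4}(n) = \OP(r_n\log(n))$. \qed

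\subsection{Proof of Proposition~\ref{prop:1}}

Write the parameters as $(\alpha_0+\gamma, \beta_0+f)$. In the preceding proof, replace $\F$ by $\F' = [-2RB_n, 2RB_n]\times\F$, $u_i(f)$ by $\gamma+u_i(f)$, and $\|f\|_{n,p}^2$ by $N^2(\gamma,f) = n^{-1}\sum_i\{\gamma+u_i(f)\}^2$. As $|\gamma+u_i(f)| \leq 3RB_n$ on $\F'$, replace also $a_n$ by $a_n/3$. Lemma~\ref{lem:offset} remains valid once $(1, \ldots, 1)^\top$ is adjoined to the range of $\Pi$. Thus \eqref{eq:orders} holds for the new $Z_n$, and when $\lambda>Z_n$ every $(\gamma,f) \in \mathcal{S}\cap\F'$ satisfies
\begin{align}
\label{eq:int}
a_nN^2(\gamma,f)/3<\lambda R^2, \qquad J_m(f)<R.
\end{align}

Put $\lambda_* = \eta^2/(9R)$ and suppose that $Z_n<\lambda\leq\lambda_*$. At a point of $\F'$ with $|\gamma| = 2RB_n$ we have $N(\gamma,f) \geq RB_n$, so that $a_nN^2(\gamma,f)/3 \geq \lambda_*R^2$. By \eqref{eq:int}, the convex set $\mathcal{S}$ therefore misses the boundary of $\F'$. Since it contains the origin, it lies in $\F'$, and \eqref{eq:int} applies to the estimator. On $\F'$ we have $|\gamma| \leq N(\gamma,f)+R\|n^{-1}\sum_iX_i\|_p$, and the last norm is $\OP(n^{-1/2})$ because $X$ is centered. Since $\|f\|_{n,p} \leq N(\gamma,f)+|\gamma|$ and $n^{-1} = \oP(\lambda)$, we obtain \eqref{eq:rate} on this event.

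On the event $\lambda>\lambda_*$, put $H_n^2 = n^{-1}\sum_i\|X_i\|_p^2 = \OP(1)$. Comparing $(\widehat\alpha_n,\widehat\beta_n)$ with $(\widehat\alpha_n,0)$ gives $\lambda J_m^2(\widehat\beta_n) \leq KH_nJ_m(\widehat\beta_n)$. Hence $J_m(\widehat\beta_n) \leq KH_n/\lambda_*$ and $\|\widehat\beta_n-\beta_0\|_{n,p} \leq H_nJ_m(\widehat\beta_n-\beta_0)$. As $\lambda_*$ is bounded away from zero, both bounds are $\OP(1)$, and \eqref{eq:rate} holds on this event too. \qed

\subsection{Proof of Theorem~\ref{thm:2}}

Define $D_n(f,\sigma)$ and $\xi_i(f,\sigma)$ as in Appendix~\ref{app:main}, with the loss $\rho(\cdot/\sigma)$, and take the supremum in \eqref{eq:Z} over $\F\times\Sigma$. By \ref{D3}, inequality \eqref{eq:Zbound} holds with the supremum over $\F\times\Sigma$. In the identity
\begin{align*}
\rho\left(\frac{x-u}{\sigma}\right)-\rho\left(\frac{x}{\sigma}\right) = -\int_0^u\frac{1}{\sigma}\,\psi\left(\frac{x-t}{\sigma}\right)\dd t,
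\end{align*}
the integrand is bounded and Lipschitz in $\sigma \in \Sigma$, uniformly in $x$ and $t$, by \ref{D1}. Writing $u = u_i(f)$ and $u' = u_i(f')$, we find a constant $b$ such that
\begin{align*}
2|\xi_i(f,\sigma)-\xi_i(f',\sigma')| \leq C\left\{|u-u'|+|u'||\sigma-\sigma'|\right\} \leq b\max\left\{|u-u'|, |\sigma u-\sigma'u'|\right\}.
\end{align*}
The second inequality uses $u'(\sigma-\sigma') = (\sigma u-\sigma'u')-\sigma(u-u')$.

Let $s'$ be an independent copy of $s$. Since $\E|s_ix+s_i'y| = \max\{|x|,|y|\}$, Lemma~\ref{lem:compare} applies with $\zeta_i(f,\sigma) = b(s_i+\sigma s_i')u_i(f)$. Assign half of $a_n\|f\|_{n,p}^2$ to each of the two sums of signs. As $\F = -\F$, replacing $\sigma$ by $\max\Sigma$ does not decrease the second supremum. Two applications of Lemma~\ref{lem:offset} now give $\E\{Z_n/B_n\} \leq Cr_n^2$, and hence \eqref{eq:orders}. Step~3 applies with the convex loss $\rho(\cdot/\widehat\sigma_n)$ on the event $\{\lambda>Z_n,\ \widehat\sigma_n\in\Sigma\}$, whose probability tends to one by \eqref{eq:orders} and \ref{D2}. \qed

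\end{document}
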